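\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tit}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\fin}{\hfill$\square$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{xpl}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}

\title{A short proof of Veysseire's concentration theorem for Markov chains
with nonnegative coarse Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Veysseire. It concerns a Markov chain on
an $\eps$-geodesic space, with sub-Gaussian steps and an attractive point, whose
coarse Ricci curvature is at least a nonnegative, non-increasing function of the
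distance to that point. The theorem bounds the tails of any equilibrium measure
in terms of a double integral of this function. We obtain it, with a smaller
constant, by applying the classical exponential bound for a constant drift once,
about halfway to the level at which the tail is estimated.
\end{abstract}

\section*{Introduction}

A Markov chain has nonnegative coarse Ricci curvature when one step of the chain
does not increase $W_1$ distances. Ollivier \cite{Oll} showed that, on an
$\eps$-geodesic space, a drift towards a point $x_0$ on one annulus then persists
at all larger distances, so that the equilibrium measure has exponential tails if
the steps are sub-Gaussian. Veysseire \cite{Vey} took into account a lower bound
$K\geq0$ on the curvature, non-increasing with the distance to $x_0$. The drift
is then at least a primitive $F$ of $K$, and he proved a tail bound whose
exponent is proportional to a primitive $\Phi$ of $F$.

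The proof in \cite{Vey} uses a Lyapunov function built from $\e^{\alpha\Phi}$.
As its exponent is not linear, the sub-Gaussian hypothesis has first to be
extended to nonlinear exponents, by a Taylor expansion and a Gaussian integral
(Lemma~8 there). This leads to an estimate with two parameters subject to four
conditions (Theorem~9), in which one finally chooses the parameters and bounds
the resulting constants. We know of no other proof.

Here we show that linear exponents are enough, so that these three steps can be
dropped. To bound the tail at distance $l$, we ignore the growth of the drift
beyond a radius close to $l/2$, and use the bound for a constant drift, which
goes back to Hajek \cite{Haj}. The double integral appears only at the end: $F$
is concave, so its mean on an interval is at most its value at the midpoint.

The mechanism is already visible for the diffusions which motivate \cite{Vey}.

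\begin{xpl}
Take the diffusion on $\R_+$ with generator $f''-U'f'$, reflected at $0$, whose
invariant density is proportional to $\e^{-U}$. Suppose that $U'$ is positive,
non-decreasing and concave. Beyond $l/2$ the drift towards $0$ is at least
$U'(l/2)$, and
$$U(l)-U(l/2)\geq\frac l2\,U'(l/2)\geq\frac12\int_0^lU'(u)\,\dd u.$$
So a constant drift, read at the midpoint, accounts for at least half of the true
exponent $U(l)-U(0)$.
\end{xpl}

\section{The concentration bounds}

The definitions are those of \cite{Oll,Vey}.

\begin{defi}
Let $\eps>0$. An $\eps$-path from $x$ to $y$ in a metric space $(X,d)$ is a
sequence $x=y_0,\ldots,y_n=y$ whose steps $d(y_i,y_{i+1})$ are at most $\eps$ and
add up to $d(x,y)$. The space is $\eps$-geodesic if any two points are joined by
an $\eps$-path.
\end{defi}

Along such a path, the triangle inequality forces $d(y_i,y_j)$ to be the sum of
the steps between $y_i$ and $y_j$. For two probability measures, $W_1(\mu,\nu)$
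is the infimum of $\E[d(Y,Z)]$ over all couplings $Y\sim\mu$, $Z\sim\nu$. For a
transition kernel $P$ we write $Pf(x)=\E_{P_x}[f]$, and an equilibrium measure is
a $P$-invariant probability measure. The local coarse Ricci curvature is
$$K_\eps(x):=\inf_{0<d(x,y)\leq\eps}\left(1-\frac{W_1(P_x,P_y)}{d(x,y)}\right).$$

The result to be proved is Theorem~3 of \cite{Vey}.

\begin{thm}[Veysseire]\label{main}
Let $P$ be a transition kernel on an $\eps$-geodesic space $X$. Fix $x_0\in X$
and put $r(x):=d(x,x_0)$. Suppose that there are $\rho>0$, $s>0$ and a
non-increasing function $K:\R_+\to\R_+$ such that:
\begin{itemize}
\item[(a)] $Pr(x)=W_1(\delta_{x_0},P_x)\leq r(x)-\rho$ whenever
$\eps<r(x)\leq2\eps$;
\item[(b)] $K_\eps(x)\geq K(r(x))$ for all $x\in X$;
\item[(c)] $P(\e^{\lambda f})\leq\e^{\lambda Pf+\lambda^2s^2/2}$ on $X$, for all
$1$-Lipschitz $f$ and all $\lambda\in\R$.
\end{itemize}
Set $d_0:=2\eps+\ln(2)s^2/\rho$ and
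$$\Phi(l):=\rho l+\int_{2\eps}^l\int_{2\eps}^uK(v)\,\dd v\,\dd u.$$
Then every equilibrium measure $\pi$ satisfies, for all $l>d_0$,
$$\pi(r\geq l)\leq C_0\,\e^{-\Phi(l)/(2s^2)},$$
where
$$C_0:=\frac{\exp\left(\frac{3\eps}{2s^2}
\max\left(3\eps,\rho+\frac{\ln(2)s^2}{\rho}\right)
-\frac{\rho^2}{4s^2}+\frac{\Phi(d_0)}{2s^2}\right)}{1-\e^{-\rho^2/(4s^2)}}.$$
\end{thm}

\begin{rmk}
The proof gives the sharper bound (\ref{better}) below, which holds for all
$l\geq2\eps$.
\end{rmk}

At the price of another constant, the same argument almost doubles the exponent.

\begin{prop}\label{double}
Under the hypotheses of Theorem \ref{main}, for $0<\alpha<1/s^2$ and
$l\geq5\eps$, every equilibrium measure $\pi$ satisfies
$$\pi(r\geq l)\leq
\frac{\e^{-\alpha(\Phi(l)-\Phi(5\eps))}}{\e^{2\alpha(1-\alpha s^2)\rho^2}-1}.$$
\end{prop}

The hypotheses of Theorem \ref{main} are in force in the rest of this section.
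Let $A:=\{\eps<r\leq2\eps\}$. Every $\eps$-path from $x_0$ to a point with
$r>\eps$ meets $A$. If $A$ is empty, all the tails to be bounded are therefore
zero, so we assume that it is not. Since $W_1\geq0$, hypothesis (a) at a point of
$A$ and hypothesis (b) at $x_0$ give
$$\rho\leq2\eps\qquad\text{and}\qquad K\leq K(0)\leq1.$$
On $[2\eps,\infty)$, the function
$$F(t):=\Phi'(t)=\rho+\int_{2\eps}^tK(u)\,\dd u$$
is at least $\rho$, non-decreasing and concave. Integrating
$F(u)+F(c+l-u)\leq2F(\frac{c+l}2)$ over $u\in[c,l]$ gives the Hermite--Hadamard
midpoint inequality
\begin{equation}\label{mid}
\Phi(l)-\Phi(c)\leq(l-c)\,F\Big(\frac{c+l}2\Big)\qquad(2\eps\leq c\leq l).
\end{equation}

We first turn curvature into drift, by summing along a path as in \cite{Oll} and
\cite[Lemma~7]{Vey}. Reaching every point from $A$ lets the same sum cover the
points close to $x_0$.

\begin{lem}\label{drift}
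If $t\geq5\eps$ and $r(x)\leq t$, then $Pr(x)\leq t-F(t)$.
\end{lem}

\tit{Proof:}
There is $z\in A$ with $r(z)+d(z,x)\leq t$. Indeed, if $r(x)>\eps$, take $z$ on
an $\eps$-path from $x_0$ to $x$. Otherwise any $z\in A$ will do, as
$r(z)+d(z,x)\leq2r(z)+r(x)\leq5\eps$.

Let $z=y_0,\ldots,y_n=x$ be an $\eps$-path and put $t_i:=r(z)+d(z,y_i)$, so that
$r(y_i)\leq t_i$. By (b) and the monotonicity of $K$,
$$W_1(P_{y_i},P_{y_{i+1}})\leq(1-K(t_i))(t_{i+1}-t_i)
\leq\int_{t_i}^{t_{i+1}}(1-K(u))\,\dd u.$$
As $r$ is $1$-Lipschitz, $Pr(y_{i+1})\leq Pr(y_i)+W_1(P_{y_i},P_{y_{i+1}})$, and
$Pr(z)\leq t_0-\rho$ by (a). Summing, and using $t_n\leq t$, $t_0\leq2\eps$ and
$0\leq K\leq1$, we get
$$Pr(x)\leq t_0-\rho+\int_{t_0}^t(1-K(u))\,\dd u
=t-\rho-\int_{t_0}^tK(u)\,\dd u\leq t-F(t).$$
\fin

Next comes the classical bound for a constant drift $h$ beyond a radius $b$. The
argument is that of Hajek \cite{Haj}, together with a standard truncation; see
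also \cite{Oll}.

\begin{lem}\label{expo}
Let $b\geq5\eps$, $0<h\leq F(b)$ and $0<\lambda<2h/s^2$, so that
$q:=\e^{-\lambda h+\lambda^2s^2/2}<1$. Then every equilibrium measure $\pi$
satisfies, for all $l$,
$$\pi(r\geq l)\leq\frac{q}{1-q}\,\e^{-\lambda(l-b)}.$$
\end{lem}

\tit{Proof:}
Lemma \ref{drift} with $t=\max(r(x),b)$ gives $Pr\leq\max(r,b)-h$. By (c), the
function $V:=\e^{\lambda(r-b)}$ thus satisfies
$$PV\leq q\max(V,1)\leq qV+q,$$
whence $P^nV\leq q^nV+q/(1-q)$ for all $n$. By invariance, for $N>0$,
$$\E_\pi[\min(V,N)]=\E_\pi[P^n\min(V,N)]\leq\E_\pi[\min(q^nV,N)]+\frac q{1-q}.$$
Letting $n\to\infty$ (dominated convergence) and then $N\to\infty$ gives
$\E_\pi[V]\leq q/(1-q)$. Markov's inequality concludes.\fin

It remains to let $b$ and $h$ depend on $l$.

\tit{Proof of Theorem \ref{main}:}
We show that for all $l\geq2\eps$,
\begin{equation}\label{better}
\pi(r\geq l)\leq
\frac{\e^{(\eps^2+\Phi(4\eps))/(2s^2)}}{1-\e^{-\rho^2/(2s^2)}}\,
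\e^{-\Phi(l)/(2s^2)}.
\end{equation}
For $l\leq4\eps$ the right-hand side is at least $1$. For $l>4\eps$, apply
Lemma~\ref{expo} with
$$h=F\Big(\frac{4\eps+l}2\Big),\qquad b=\frac{4\eps+l}2+\eps,\qquad
\lambda=\frac h{s^2}.$$
Then $q=\e^{-h^2/(2s^2)}\leq\e^{-\rho^2/(2s^2)}$, and by (\ref{mid}),
$$-2s^2\ln\left(q\,\e^{-\lambda(l-b)}\right)
=h^2-2\eps h+(l-4\eps)h\geq-\eps^2+\Phi(l)-\Phi(4\eps).$$
This proves (\ref{better}).

The constant in (\ref{better}) is smaller than $C_0$. Its denominator is larger.
For the numerators, $K\leq1$ and $\rho\leq2\eps$ give
$\Phi(4\eps)-\Phi(2\eps)\leq2\eps\rho+2\eps^2\leq6\eps^2$, so that
$$\eps^2+\Phi(4\eps)\leq7\eps^2+\Phi(2\eps)
\leq9\eps^2-\frac{\rho^2}2+\Phi(d_0),$$
and the last expression is at most $2s^2$ times the exponent in the numerator
of~$C_0$.\fin

\tit{Proof of Proposition \ref{double}:}
Apply Lemma \ref{expo} with $b=(5\eps+l)/2$, $h=F(b)$ and $\lambda=2\alpha h$.
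Then $1/q=\e^{2\alpha(1-\alpha s^2)h^2}$ with $h\geq\rho$, and (\ref{mid}) gives
$\lambda(l-b)=\alpha(l-5\eps)h\geq\alpha(\Phi(l)-\Phi(5\eps))$.\fin

\begin{rmk}
The intermediate Theorem~9 of \cite{Vey} is neither used nor reproved here. Its
conditions force $\alpha s^2<2/(1+2k)$, where $k$ is the value of $K$ at a chosen
radius. It can give coefficients $\alpha$ close to $2/s^2$ when $K$ is small at
infinity, which Proposition \ref{double} does not. When $\inf K>1/2$,
Proposition~\ref{double} has the larger range of coefficients.
\end{rmk}

\section{Two examples}

In both examples $X=\R$, $x_0=0$ and $P_x=\mathcal N(T(x),1)$ for some map $T$.
Hypothesis (c) holds with $s=1$ by Gaussian concentration (see \cite{BG}).
Moreover $W_1(P_x,P_y)=|T(x)-T(y)|$ and $Pr(x)\leq|T(x)|+1$.

\begin{xpl}[Discrete time Ornstein--Uhlenbeck process, as in \cite{Vey}]
Let $T(x)=(1-\gamma)x$, with $0<\gamma\leq1$.
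\end{xpl}

We may take $K=\gamma$, $\eps=2/\gamma$ and $\rho=1$, so that
$\Phi(l)\sim\gamma l^2/2$ as $l\to\infty$. The equilibrium measure is the centred
Gaussian of variance $1/(\gamma(2-\gamma))$, and hence
$$-\ln\pi(r\geq l)\sim(2-\gamma)\,\Phi(l).$$
For $\gamma=1$, no bound $C\e^{-\alpha\Phi(l)}$ holds with $\alpha>1/s^2$. So the
threshold $1/s^2$ of Proposition \ref{double} cannot be raised under (a)--(c)
alone.

\begin{xpl}[Curvature tending to zero]
Let $T(x)=x-\mathrm{sgn}(x)g(|x|)$, where $g(u)=(1+u)^\beta-1$ and $0<\beta<1$.
\end{xpl}

Here $T'(x)=1-g'(|x|)\in(0,1)$ and $g'$ decreases to $0$, so the infimum of the
curvature is $0$. Choose $\eps$ with $g(\eps)=2$. Then (a) holds with $\rho=1$
and (b) holds with $K(v)=g'(v+\eps)$, so that
$\Phi(l)\sim l^{1+\beta}/(1+\beta)$. Letting $\alpha\to1$ in Proposition
\ref{double}, we find for any equilibrium measure
$$\limsup_{l\to\infty}\frac{\ln\pi(r\geq l)}{l^{1+\beta}}\leq-\frac1{1+\beta}.$$
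Each use of Lemma \ref{expo} gives only an exponential tail. The faster decay
comes from the rate $\lambda$ chosen at level $l$, which grows like $l^\beta$.

\end{document}
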